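# Exact Variances and Sharp Error Bounds for Time-to-Event Outcomes in Stratified Trials with Administrative Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance corrections for survival estimators under stratified randomization treat censoring times as unrelated to the order of randomization. Administrative censoring violates this, because enrollment order determines both a patient's follow-up and their place in the randomization list. We ask whether the corrections remain valid. We derive the limit law of Kaplan–Meier, one-step and targeted estimators in this setting, allowing a data-adaptive and misspecified hazard model. For designs that do not use the final sample size, no nonzero correction of the standard form is exact in general, and we characterize when it is always conservative. It is conservative for permuted blocks but can cause undercoverage for Wei's urn. For within-stratum rules that are never worse than coin tossing, Szegő's theorem gives the exact worst-case ratio of true to reported variance. This ratio is $6/5$ for Wei's urn, and its supremum over such rules is $e/(e-1)$. Estimating the weights within strata removes the dependence on the design and never loses precision.

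*Keywords:* Administrative Censoring, Stratified Randomization, Time-to-event, Targeted Minimum Loss-based Estimation, Szegő's Theorem

## 1 Introduction

A typical time-to-event trial enrolls patients over several years, randomizes them within strata as they arrive, and locks its database on a single date. Patients who are event-free on that date are administratively censored. This is the setting in which censoring completely at random is easiest to defend.

Stratification changes the variance of most estimators. Bugni et al. (2018) quantified this for differences in means, Ye and Shao (2020) for the log-rank test, and Wang et al. (2023) for M-estimators and the Kaplan–Meier (KM) estimator. Kim et al. (2026), building on Williams et al. (2022), gave a correction for targeted minimum loss-based estimators (TMLE) with a data-adaptive hazard model. Zhai and Hu (2026) extended the KM theory to several arms and to minimization. Ye et al. (2024) and Lou et al. (2026) constructed adjusted procedures whose limits do not depend on the design. In these results, the design enters at most through the within-stratum imbalances at the *end* of enrollment.

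These results assume that patients' records, censoring times included, are i.i.d. and independent of the assignments given the strata. Administrative censoring is not covered. If patients are listed in order of arrival, their censoring times are sorted. If the list is shuffled, the assignments depend on the censoring times, since members of a block have nearly the same follow-up.

Enrollment order is known to matter when outcomes drift over time (Efron, 1971; Smith, 1984; Matts and Lachin, 1988). Here there is no drift, and the effect comes from the censoring itself. To our knowledge, its consequences for these corrections have not been studied.

**Contributions and Organization:** Section 2.1 gives the true variance, which depends on the whole path of the imbalance. Section 2.2 determines when the standard correction is exact, when it is conservative, and how far it can understate the variance. Section 2.3 gives an estimator that needs no correction. Section 3 reports numerical values, Section 4 discusses limitations, and Appendix A contains the proofs.

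## 2 Methods

**Setup:** Time is discrete, with visits $s\in[T]$. Patients are indexed in order of enrollment. The vectors $Z_i=(X_i,Y_i(0),Y_i(1),C_i(0),C_i(1))$ are i.i.d. from $P$. Here $X$ holds baseline covariates, $Y(a)\ge1$ is an event time, and $C(a)$ is a *dropout* time.

The stratum $W$ is a function of $X$ with finitely many values, at least two, and probabilities $\mu_w>0$. Write $P^w=P(\cdot\mid W=w)$, $\Delta=\operatorname{diag}(\mu)$ and $\mathcal C=\{x:\mu^\top x=0\}$. Let $S(t,a)=P(Y(a)>t)$ and $S_w(t,a)=P^w(Y(a)>t)$. The assignment is $A_i\in\{0,1\}$, with target proportions $p_1=p\in(0,1)$ and $p_0=1-p$.

Only the first $n_s$ patients reach visit $s$ before the lock, where $n=n_0\ge n_1\ge\dots\ge n_T$. Thus patient $i$ is administratively censored at $F_i=\#\{s\in[T]:i\le n_s\}$. We observe $X_i$, $A_i$, $U_i=\min(Y_i,C_i,F_i)$ and $\delta_i=\mathbb I[U_i=Y_i]$. With $\mathbf e_w$ the $w$th unit vector, put
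$$B_n(m)=\frac{1}{\sqrt{np(1-p)}}\sum_{i\le m}(A_i-p)\,\mathbf e_{W_i},\qquad M_n(m)=\frac1{\sqrt n}\sum_{i\le m}(\mathbf e_{W_i}-\mu).$$

**Identification Assumptions.**

- **(Id1) Consistency and random dropout.** $Y_i=Y_i(A_i)$, $C_i=C_i(A_i)$, and $(C(0),C(1))\perp(X,Y(0),Y(1))$.
- **(Id2) Positivity.** $\Pi_C(s,a):=P(C(a)\ge s)>0$ and $S_w(s,a)>0$ for all $s\le T$, $a$ and $w$.
- **(Id3) Calendar.** The $n_s$ are nonrandom and $n_s/n\to q_s>0$. Entry dates independent of everything else are covered by conditioning.
- **(Id4) Design.** $(A_i)_{i\le n}\perp(Z_i)_{i\le n}\mid(W_i)_{i\le n}$. Whenever $m_j/n\to u_j\in(0,1]$ for finitely many $j$, we have $(B_n(m_j),M_n(m_j))_j\rightsquigarrow(B(u_j),M(u_j))_j$, where $B$ and $M$ are independent centered Gaussian processes.

Let $K(u,v)=\mathbb E[B(u)B(v)^\top]$ and $\Sigma=K(1,1)$. A design is **open-ended** if $A_1,A_2,\dots$ is one infinite sequence that does not depend on $n$.

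A **rule** is an infinite binary sequence that satisfies (Id4) in a single stratum, with scalar limit $b$ and covariance $k$. A **stratified** design runs an independent copy of one rule in each stratum. It is open-ended and has $K=k\Delta$. Lemma 7 verifies this and the following examples.

| Design | $K(u,v)$ for $u\le v$ |
|---|---|
| Simple randomization | $u\Delta$ |
| Stratified blocks of bounded size, or Efron's coin | $0$ |
| Stratified Wei's urn ($p=1/2$) | $u^2\Delta/(3v)$ |
| Minimization, under the conditions of Lemma 7 | $u\Sigma$ |

We write $\mathbb E^*$ and $\mathbb V^*$ for moments under the reference law in which $Z\sim P$, $A\sim\text{Bernoulli}(p)$ and $F$ are independent, with $\Pr(F\ge s)=q_s$. Sample means are written $\mathbb P_n$.

### 2.1 Survival Function and Its Functionals

> **Estimation procedure for $S(t,a)$**
>
> 1. Fit a hazard $\hat h(s,a,x)\in[0,1]$, which may depend on the target $t$. Put $\hat Q_s(x)=\prod_{r=s+1}^t\{1-\hat h(r,a,x)\}$.
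> 2. Let $I_s=\mathbb I[A=a,U\ge s]$ and $L_s=\mathbb I[U=s,\delta=1]$. Put $\hat\gamma_s=\mathbb P_nI_s/\hat S^{\rm KM}(s-1,a)$. This is the arm proportion times the product-limit estimate of remaining uncensored.
> 3. Compute
> $$\hat S(t,a)=\mathbb P_n\Big[\hat Q_0(X)-\sum_{s=1}^t\frac{I_s}{\hat\gamma_s}\hat Q_s(X)\{L_s-\hat h(s,a,X)\}\Big].\tag{1}$$

This is the one-step estimator. It equals KM when a single covariate-free $\hat h$ is used. A TMLE that solves the influence function equation with these weights to order $o_P(n^{-1/2})$ agrees, to that order, with (1) evaluated at its updated hazard.

For cross-fitting, each patient is placed independently in one of finitely many folds, fold $\ell$ having fixed probability $\rho_\ell>0$. A single fold is allowed. We assume the following for each fold, visit and target.

- **(A1) Convergence.** $\|\hat h-\tilde h\|_{L^2(P)}=o_P(1)$ for a fixed, possibly misspecified $\tilde h$ common to the folds.
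- **(A2) Complexity.** With probability tending to one, $\hat h$ lies in a class determined by the data outside the fold. This class has $L^2(P)$ bracketing entropy at most $c\epsilon^{-\alpha}$, for fixed $c$ and $\alpha<2$.

Condition (A2) permits any cross-fitted learner, followed by a Lipschitz update with a bounded finite-dimensional parameter.

For the target $(t,a)$, define $\tilde Q_s$ from $\tilde h$. For $0\le s\le t$, let
$$N_s=\mathbb I[Y(a)>s]\{\tilde Q_s(X)+c_s\},$$
where the constant $c_s$ makes $\mathbb EN_s=S(t,a)$. These constants account for estimation of the weights. They vanish if $\tilde h$ is correct, and $c_t=0$ always. Put $\gamma_s=p_a\Pi_C(s,a)q_s$, $\omega_s=\mathbb I[A=a,\,C(a)\wedge F\ge s]/\gamma_s$, and
$$\phi_{t,a}=N_0-S(t,a)+\sum_{s=1}^t\omega_s(N_s-N_{s-1}).\tag{2}$$

Let $\theta$ be a continuously differentiable function of the values $S(t,a)$, with gradient $\dot\theta$ and plug-in estimator $\hat\theta$. Examples are the risk difference $\mathrm{RD}(t)=S(t,1)-S(t,0)$, the restricted mean survival time and the win ratio. Put $\phi=\sum_{t,a}\dot\theta_{t,a}\phi_{t,a}$ and $\sigma^2=\mathbb E^*\phi^2$. Define vectors $d_s\in\mathcal C$ and a step function $g$ on $(0,1]$ by
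$$d_s(w)=\sum_{t\ge s,\,a}\dot\theta_{t,a}\frac{2a-1}{p_a}\,\mathbb E[N^{t,a}_s-N^{t,a}_{s-1}\mid W=w],\qquad g(u)=\sum_{s=1}^T\frac{\mathbb I[u\le q_s]}{q_s}\,d_s .$$
Thus $\int g^\top dB=\sum_sd_s^\top B(q_s)/q_s$ and $\bar g:=\int_0^1g=\sum_sd_s$.

**Theorem 1 (Inference under Administrative Censoring).** *Assume (Id1)–(Id4) and (A1)–(A2). Then $\sqrt n(\hat\theta-\theta)\rightsquigarrow\mathcal N(0,V)$, where*
$$V=\sigma^2-p(1-p)\Big\{\int_0^1g^\top\Delta g\,du-\mathbb V\Big[\int g^\top dB\Big]\Big\}.\tag{3}$$
*The plug-in estimators of $\sigma^2$ and $d_s$ are consistent.*

Appendix A.2 gives the proof. If the $F_i$ were i.i.d. and unrelated to the design, $g$ would be replaced by $\bar g$. This gives the **standard variance**
$$V^{\rm iid}=\sigma^2-p(1-p)\,\bar g^\top(\Delta-\Sigma)\bar g,\tag{4}$$
which is what the usual plug-in correction continues to estimate.

For $\theta=S(t,1)$, write $\phi=N_0-\theta+AD/p$, with $D$ a function of $(Z,F)$. Under permuted blocks,
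$$V^{\rm iid}=\sigma^2-\tfrac{1-p}{p}\,\mathbb V^*\big[\mathbb E^*[D\mid W]\big],\qquad V=\sigma^2-\tfrac{1-p}{p}\,\mathbb V^*\big[\mathbb E^*[D\mid W,F]\big].$$
The first expression has the form given by Wang et al. (2023) and Kim et al. (2026). The second shows that blocks also stratify on follow-up. If $\tilde h$ is correct, then $g=0$ and the two agree, so the issue concerns KM and model-robust inference.

**Corollary 1.1.** *If $K(u,v)=(u\wedge v)\Sigma$ as bilinear forms on $\mathcal C$, then*
$$V^{\rm iid}-V=p(1-p)\int_0^1(g-\bar g)^\top(\Delta-\Sigma)(g-\bar g)\,du.\tag{5}$$

Indeed, in this case $\mathbb V[\int g^\top dB]=\int g^\top\Sigma g$.

Adding a baseline augmentation $(A-p)\chi(X)$ to $\phi$ shifts $g$ by a constant vector (see Lemma 5). This can make $\bar g=0$, which is the mechanism behind the design invariance in Ye et al. (2024) and Lou et al. (2026). It leaves (5) unchanged.

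### 2.2 Validity of the Standard Correction

Fix $\mu$ and the design. A **scenario** is a choice of $T$, $P$, $(q_s)$, $\tilde h$ and $\theta$ satisfying our assumptions.

**Theorem 2 (Exactness and Conservativeness).** *Consider an open-ended design satisfying (Id4).*

*(a) $V^{\rm iid}\ge V$ in every scenario if and only if, as bilinear forms on $\mathcal C$, $K(u,v)=(u\wedge v)\Sigma$ for all $u,v$, and $\Sigma\preceq\Delta$.*

*(b) $V^{\rm iid}=V$ in every scenario if and only if, in addition, $\Sigma=\Delta$ on $\mathcal C$. The correction in (4) is then identically zero.*

*In both parts, failure of the condition is witnessed by the KM risk difference with $T=2$, $q_1=1$, no dropout and no treatment effect.*

Appendix A.3 gives the proof. Permuted blocks and Efron's coin therefore give conservative intervals, while Wei's urn can give undercoverage. For minimization, the direction depends on $\Delta-\Sigma$, even when the true $\Sigma$ is used in (4).

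We next measure the possible undercoverage. Call a rule **balancing** if $\mathbb V[\int\psi\,db]\le\int_0^1\psi^2$ for every scalar step function $\psi$. This says that the rule is asymptotically never worse than coin tossing. Let $\tau=k(1,1)$, and let $\nu$ be the Cauchy probability measure
$$\nu(d\xi)=\frac{d\xi}{2\pi(1/4+\xi^2)}.$$

**Theorem 3 (Sharp Worst Case).** *Consider a stratified design with a balancing rule. There is an even function $f:\mathbb R\to[0,1]$ such that*
$$k(u,v)=\sqrt{uv}\int(u/v)^{i\xi}f(\xi)\,\nu(d\xi).\tag{6}$$

*(a) The smallest $\Lambda$ such that $V\le\Lambda V^{\rm iid}$ in every scenario is*
$$\Lambda=\inf\Big\{\lambda\ge1:\ \exp\int\log(1-f/\lambda)\,d\nu\ \ge\ 1-\tau\Big\}.\tag{7}$$

*(b) If $\tau=0$, then $\Lambda=1$. Otherwise*
$$\Lambda\le\frac1{1-(1-\tau)^{1/\tau}}<\frac e{e-1}.$$
*The supremum of $\Lambda$ over balancing rules equals $e/(e-1)$.*

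*(c) The quantity $\sigma^2-c\,p(1-p)\,\bar g^\top\Delta\bar g$ is at least $V$ in every scenario if and only if $c\le c^*:=\exp\int\log(1-f)\,d\nu$. This remains true if only KM is considered.*

*(d) Wei's urn is balancing, with $\Lambda=6/5$ and $c^*=1/2$.*

Appendix A.4 gives the proof. The standard correction uses $c=1-\tau$, the *arithmetic* mean of $1-f$. By part (c), the largest coefficient that is always safe is its *geometric* mean. For Wei's urn, the usual coefficient $2/3$ must be lowered to $1/2$.

A standard 95% interval has asymptotic coverage above 88% for every balancing rule, and above 92.6% for Wei's urn. There is no bound in the opposite direction: under permuted blocks, Lemma 6(ii) gives scenarios with $V=0<V^{\rm iid}$.

### 2.3 An Estimator That Needs No Correction

Let $\hat\theta^\circ$ be obtained by computing $\hat\gamma_s$ in step 2 separately in each stratum. The hazard may still be fitted across strata. Define $N_s^\circ$ and $\phi^\circ$ as before, with stratum-specific constants $c_s(w)$ that make $\mathbb E[N_s^\circ\mid W=w]=S_w(t,a)$.

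**Theorem 4 (Design-Free Inference).** *Under the assumptions of Theorem 1, $\sqrt n(\hat\theta^\circ-\theta)\rightsquigarrow\mathcal N(0,V^\circ)$, where $V^\circ=\mathbb E^*[(\phi^\circ)^2]$ does not depend on the design. The sample mean of the squared estimated influence function is consistent for $V^\circ$.*

*If $\hat\theta$ has the same limit $\tilde h$, then $\sqrt n(\hat\theta-\hat\theta^\circ)$ is asymptotically independent of $\sqrt n(\hat\theta^\circ-\theta)$. In particular, $V^\circ\le V$.*

**Corollary 4.1.** *Suppose that $K=0$, $\theta=\mathrm{RD}(t)$, there is no dropout, and the arms share $\tilde h$ and the law of $(X,Y(a))$. Then*
$$0\le V-V^\circ\le\max_w\{1-S_w(t-1,0)\}\,(V^{\rm iid}-V^\circ).$$

Both results are proved in Appendix A.5. That richer weight models improve precision is a classical idea for i.i.d. data (Robins et al., 1994). Without covariates, $\hat\theta^\circ$ is based on the stratum-standardized KM estimator, whose design invariance under i.i.d. censoring was shown by Zhai and Hu (2026). Theorem 4 establishes invariance and dominance under administrative censoring, with learned hazards.

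Under the standard theory, $V^{\rm iid}-V^\circ$ is a gain that must be obtained in the analysis. The corollary shows that blocks already deliver at least 80% of it when no stratum has event probability above 20%.

## 3 Numerical Illustration

We evaluate the limiting formulas directly, without simulation. There are two equally likely strata with constant hazards, no dropout and no treatment effect. We take $q=(1,3/4,1/2,1/4)$ and estimate $\mathrm{RD}(4)$ by KM under stratified permuted blocks.

| Hazards per visit | $V^{\rm iid}/\sigma^2$ | $V/\sigma^2$ | $V^\circ/\sigma^2$ |
|---|---|---|---|
| 0.01 and 0.10 | 0.929 | 0.895 | 0.891 |
| 0.05 and 0.25 | 0.882 | 0.831 | 0.810 |
| 0.10 and 0.50 | 0.816 | 0.767 | 0.698 |

The true variance reduction from stratification exceeds the reported reduction by 47%, 43% and 27%, respectively. With rare events, KM is almost as precise as the stratum-standardized estimator, as Corollary 4.1 predicts.

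## 4 Discussion

Under administrative censoring, visit $s$ is affected by the imbalance that existed when patient $n_s$ enrolled. The final imbalance therefore does not determine the variance. Practitioners can use (3), or estimate the weights within strata and apply no correction. Simulation studies that draw censoring times independently of randomization order cannot detect the effect.

There are three limitations. First, we use discrete time, finitely many strata and a lock date unrelated to outcomes, so event-driven stopping is not covered. Second, Theorem 3 concerns rules run separately in each stratum and excludes minimization. Third, our scenarios approaching $\Lambda$ are extreme, using a one-step estimator with a badly misspecified hazard. For KM or TMLE alone, we prove that $\Lambda$ is an upper bound but not that it is sharp.

---

# Supplementary Materials

## A Proofs

### A.1 Helper Quantities and Lemmas

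The first lemma adapts the decomposition of Bugni et al. (2018). Put $F(u)=\#\{s\in[T]:u\le q_s\}$.

**Lemma 5.** *Let $\phi=\varphi_A(Z,F)$ be bounded, with $\mathbb E[p\varphi_1(Z,j)+(1-p)\varphi_0(Z,j)]=0$ for every $j$. Put $m_a(w,j)=\mathbb E[\varphi_a(Z,j)\mid W=w]$ and $g_w(u)=(m_1-m_0)(w,F(u))$. Under (Id3)–(Id4), $\sqrt n\,\mathbb P_n\phi\rightsquigarrow\mathcal N(0,V)$ with $V$ as in (3). Moreover,*
$$V_0:=\sigma^2-p(1-p)\int_0^1 g^\top\Delta g\,du\ \ge0 .$$

*Proof.* With $\bar m=pm_1+(1-p)m_0$, write
$$\phi=\{\phi-m_A(W,F)\}+\bar m(W,F)+(A-p)(m_1-m_0)(W,F).\tag{8}$$
Given all strata and assignments, the first terms are independent, centered and bounded. The empirical frequencies of $(W,A,F)$ converge in probability to those of the reference law. Hence the conditional characteristic function of their normalized sum converges in probability to that of a centered normal law with variance $\mathbb E^*(\phi-m_A)^2$.

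The other two normalized sums are fixed linear combinations of the $M_n(n_s)$ and the $B_n(n_s)$, respectively. They are measurable under this conditioning. By (Id4), they converge to independent normals with variances $\mathbb E^*\bar m^2$ and $p(1-p)\mathbb V[\int g^\top dB]$. Thus all three limits are independent.

Under the reference law, the three terms of (8) are orthogonal, and the third has second moment $p(1-p)\int g^\top\Delta g$. So the first two variances add up to $V_0$. ∎

**Lemma 6.** *Fix $(q_s)$ and $x_1,\dots,x_T\in\mathcal C$. There is a scenario with $\theta=\mathrm{RD}(T)$, identical arms, no dropout and $d_s=cx_s$ for some $c>0$. It can be chosen so that (i) the estimator is KM, or so that (ii) $V_0=0$.*

*Proof.* Take $X=W$ and a small $\epsilon>0$.

For (i), let $S_w(s,a)=2^{-s}\{1+\epsilon\sum_{r\le s}x_r(w)\}$. This is positive and decreasing in $s$, and $S(s,a)=2^{-s}$. For KM, $N_s=\mathbb I[Y(a)>s]\,2^{s-T}$. Hence $d_s=\epsilon2^{-T}x_s/\{p(1-p)\}$.

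For (ii), let no events occur by time $T$, and take $\tilde Q_s(w)=2^{s-T}-\epsilon\sum_{r>s}x_r(w)$. This is positive and increasing in $s$, with $\tilde Q_T=1$, so it comes from a hazard. Then $N_s-N_{s-1}=\epsilon x_s(W)$, and
$$\phi=\frac{\epsilon(A-p)}{p(1-p)}\sum_{s\le F}\frac{x_s(W)}{q_s}.$$
So $d_s=\epsilon x_s/\{p(1-p)\}$, and the first two terms of (8) vanish. ∎

**Lemma 7.** *An open-ended design satisfying (Id4) has $K(cu,cv)=cK(u,v)$ for $0<c\le1$. A stratified design satisfies (Id4) with $K=k\Delta$. The kernels listed in Section 2 hold, where minimization means a procedure with the following properties:*

- *it has $p=1/2$ and treats the arms symmetrically;*
- *its probabilities depend only on the new patient's stratum and the current marginal imbalances;*
- *its return time to exact marginal balance has a finite second moment.*

Zhai and Hu (2026, Proposition 2 and the discussion following it) use this return-time condition and verify it for weighted-variance minimization.

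*Proof.* For $n'=\lfloor cn\rfloor$ we have $B_n(m)=\sqrt{n'/n}\,B_{n'}(m)$. Taking limits gives the scaling identity.

For a stratified design, condition on the sequence of strata. If $m/n\to u$, the number of stratum-$w$ patients among the first $m$ is $n\mu_wu+o(n)$ almost surely. The conditional limit of $B_n$ therefore has independent coordinates with covariances $k(\mu_wu,\mu_wv)=\mu_wk(u,v)$. This limit does not depend on the conditioning sequence, which gives independence from $M$.

Coin tossing has $k(u,v)=u\wedge v$. Bounded blocks and Efron's (1971) coin have imbalance $O_P(1)$, so $k=0$.

For Wei's (1978) urn, let $D_m=\sum_{j\le m}(a_j-\frac12)$. The first assignment is fair, and $a_{m+1}=1$ with conditional probability $\frac12-D_m/m$. With $\eta_j$ the martingale differences of the $a_j$, induction gives $(m-1)D_m=\sum_{j\le m}(j-1)\eta_j$. Thus $D_m/m\to0$ in $L^2$, and the conditional variances tend to $1/4$. The martingale central limit theorem gives $k(u,v)=u^2/(3v)$ for $u\le v$, as in Smith (1984).

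For minimization, the cycles between returns to balance are i.i.d. The cycle sums of $(A_i-\frac12)\mathbf e_{W_i}$ and of $\mathbf e_{W_i}-\mu$ are square integrable. The second is centered by Wald's identity. Swapping the arms negates the first and fixes the second, so the first is centered and the two are uncorrelated. Donsker's theorem and the renewal law of large numbers give independent Brownian limits. ∎

### A.2 Proof of Theorem 1

Fix $(t,a)$. Put $J_s=\mathbb I[Y(a)>s]$, $R_s=\mathbb I[A=a,\,C(a)\wedge F\ge s]$, $\hat\omega_s=R_s/\hat\gamma_s$ and $\gamma_{s,n}=p_a\Pi_C(s,a)n_s/n$. At $s=0$, set $R_0$ and all versions of $\gamma_0$ and $\omega_0$ equal to one.

Since $J_s\hat Q_s-J_{s-1}\hat Q_{s-1}=-J_{s-1}\hat Q_s\{\mathbb I[Y(a)=s]-\hat h(s,a,X)\}$, summation by parts turns (1) into
$$\hat S(t,a)=\mathbb P_n\Big[\hat\omega_tJ_t+\sum_{s=0}^{t-1}(\hat\omega_s-\hat\omega_{s+1})J_s\hat Q_s\Big].\tag{9}$$
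The definition of $\hat\gamma_s$ gives the exact identities
$$\mathbb P_n[\hat\omega_sJ_s]=\hat S^{\rm KM}(s,a)=\mathbb P_n[\hat\omega_{s+1}J_s].\tag{10}$$
So (9) is unchanged when a constant is added to $\hat Q_s$ for $s<t$. In particular, it equals KM when the $\hat Q_s$ are constants.

**Weights.** For a fold $\ell$, a stratum $w$ and $0\le r\le t$, let $\mathcal I$ be the set of patients in that fold and stratum with $R_r=1$. By (Id4) and the independence of dropout and fold labels,
$$|\mathcal I|/n=\rho_\ell\mu_w\gamma_{r,n}+O_P(n^{-1/2}).\tag{11}$$
Condition on all fold labels, strata, assignments and dropout times, and on the $Z_i$ outside fold $\ell$. The pairs $(X_i,Y_i(a))$, $i\in\mathcal I$, are then i.i.d. from $P^w$. Hence every fixed bounded function $\chi(X,Y(a))$ satisfies
$$\mathbb P_n[R_r\chi]=\gamma_{r,n}P\chi+O_P(n^{-1/2}).\tag{12}$$
Taking $\chi=J_{r-1}$ and $\chi=J_r$ shows that KM is root-$n$ consistent and that $\hat\gamma_r=\gamma_{r,n}+O_P(n^{-1/2})$.

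**Empirical Process Term.** In fold $\ell$, let $\hat\chi=J_s(\hat Q_s-\tilde Q_s)$. Products of $[0,1]$-valued functions are Lipschitz in each factor. Thus $\|\hat\chi\|_{L^2(P^w)}=o_P(1)$. With probability tending to one, $\hat\chi$ also lies in a conditionally fixed class with entropy $O(\epsilon^{-\alpha})$.

We use Lemma 19.36 of van der Vaart (1998). For functions bounded by one with $L^2$ norm below $\delta$, it bounds the expected supremum of the empirical process of $m$ observations by a constant times
$$\mathcal J(\delta)\{1+\mathcal J(\delta)/(\delta^2\sqrt m)\},$$
where $\mathcal J$ is the bracketing integral. Apply this conditionally, and let $n\to\infty$ and then $\delta\to0$. This gives $\sum_{i\in\mathcal I}(\hat\chi_i-P^w\hat\chi)=o_P(\sqrt n)$.

**Remainder Term.** By (11), the cell $(\ell,w)$ contributes to $\mathbb P_n[\hat\omega_r\hat\chi]$ the amount
$$\{\rho_\ell\mu_w+O_P(n^{-1/2})\}P^w\hat\chi+o_P(n^{-1/2})=\rho_\ell\mu_wP^w\hat\chi+o_P(n^{-1/2}).$$
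The leading term is the same for $r=s$ and $r=s+1$, so it cancels in (9). We may therefore replace $\hat Q_s$ by $\tilde Q_s$ at a cost of $o_P(n^{-1/2})$.

**Effective Term.** By (10), we may further replace $\tilde Q_s$ by $\tilde Q_s+c_s$. Undoing the summation by parts gives
$$\hat S(t,a)=\mathbb P_nN_0+\sum_{s=1}^t\hat\gamma_s^{-1}\,\mathbb P_n[R_s(N_s-N_{s-1})]+o_P(n^{-1/2}).$$
Each mean in the sum is $O_P(n^{-1/2})$ by (12), so $\hat\gamma_s$ may be replaced by $\gamma_s$. Thus $\hat S(t,a)-S(t,a)=\mathbb P_n\phi_{t,a}+o_P(n^{-1/2})$.

The delta method gives the corresponding expansion for $\hat\theta$. The function $\phi$ satisfies the hypotheses of Lemma 5, and its $g$ is the one defined in Section 2.1. This proves (3).

**Consistent Variance Estimation.** Estimate $c_s$ by
$$\hat c_s=\frac{\hat S^{\rm KM}(t,a)-\mathbb P_n[\hat\omega_sJ_s\hat Q_s]}{\hat S^{\rm KM}(s,a)}.$$
Estimate $\sigma^2$ by $\mathbb P_n\hat\phi^2$, and $\mathbb E[N_s-N_{s-1}\mid W=w]$ by the stratum mean of $\hat\omega_s(\hat N_s-\hat N_{s-1})$.

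The empirical process argument with $r=0$ gives $\mathbb P_n|\hat Q_s-\tilde Q_s|=o_P(1)$. By the conditioning used in Lemma 5, sample means of fixed bounded functions of $(Z,A,F)$ converge to their $\mathbb E^*$ means. All these estimators are therefore consistent. ∎

### A.3 Proof of Theorem 2

Sufficiency in both parts follows from (5).

For necessity, fix $u\in(0,1)$ and $x,y\in\mathcal C$. Apply Lemma 6(i) with $T=2$, $q=(1,u)$, $x_1=x-y$ and $x_2=y$. With $H=B(u)/u-B(1)$, we have $\bar g=cx$ and $\int g^\top dB=c\{x^\top B(1)+y^\top H\}$. Equations (3) and (4) give
$$\frac{V^{\rm iid}-V}{c^2p(1-p)}=(u^{-1}-1)\,y^\top\Delta y-\mathbb V[y^\top H]-2\operatorname{Cov}\big(y^\top H,\,x^\top B(1)\big).\tag{13}$$

The right side is affine in $x$. If it is nonnegative for all $x\in\mathcal C$, the covariance term must vanish. That is, $y^\top K(u,1)x=u\,y^\top\Sigma x$. Lemma 7 then gives $K(u,v)=vK(u/v,1)=u\Sigma$ on $\mathcal C$ for $u\le v$.

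The right side of (13) now reduces to $(u^{-1}-1)\,y^\top(\Delta-\Sigma)y$. Nonnegativity for all $y$ gives (a), and vanishing for all $y$ gives (b). ∎

### A.4 Proof of Theorem 3

We use two classical results (Grenander and Szegő, 1958). Integrals on the unit circle are with respect to the uniform probability measure.

- *Szegő's theorem.* For a bounded measurable $\Omega\ge0$ on the circle, the infimum of $\int|G|^2\Omega$ over polynomials with $G(0)=1$ is $\exp\int\log\Omega$.
- *The Fejér–Riesz theorem.* A nonnegative even trigonometric polynomial equals $|\Phi|^2$ on the circle, for some polynomial $\Phi$ with real coefficients.

If $\Omega(\bar z)=\Omega(z)$, real polynomials suffice in Szegő's theorem. This follows by averaging $G(z)$ with $\overline{G(\bar z)}$ and using convexity.

**Spectral Representation.** The quadratic form $\mathcal A(\psi)=\mathbb V[\int\psi\,db]$ extends to $L^2(0,1)$ with $0\le\mathcal A(\psi)\le\|\psi\|^2$. Extend functions by zero beyond $1$. By Lemma 7, $\mathcal A$ is invariant under $\psi\mapsto c^{-1/2}\psi(\cdot/c)$ for $0<c\le1$.

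We use the logarithmic time change of Lamperti (1962). The isometry $\psi\mapsto e^{-x/2}\psi(e^{-x})$ onto $L^2(0,\infty)$ turns these dilations into right shifts. So $\mathcal A$ extends consistently to functions supported on any right half-line. By density, it extends to a translation-invariant form on $L^2(\mathbb R)$ with the same bounds.

Such a form is given by a Fourier multiplier $f$ with values in $[0,1]$, and $f$ is even because the form is real. Writing $\zeta=\frac12+i\xi$ and $\hat\psi(\xi)=\int_0^1\psi(u)u^{\zeta-1}du$, we obtain
$$\|\psi\|^2=\int|\zeta\hat\psi|^2\,d\nu,\qquad\mathcal A(\psi)=\int f\,|\zeta\hat\psi|^2\,d\nu .$$
The indicator of $(0,u]$ has $\zeta\hat\psi=u^\zeta$. Polarization gives (6), and hence $\tau=\int f\,d\nu$.

**Reduction to Szegő's Theorem.** The map $z=1-1/\zeta$ carries $\nu$ to the uniform law on the circle, and $\xi\mapsto-\xi$ to conjugation. For $\psi(u)=(-\log u)^j/j!$ we have $\zeta\hat\psi=(1-z)^j$ and $\int_0^1\psi=1$. Thus real polynomials $\psi$ in $\log u$ correspond to real polynomials $G(z)=\zeta\hat\psi$, with $\int_0^1\psi=G(0)$.

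Polynomials in $\log u$ are dense in $L^2(0,1)$, by completeness of the Laguerre polynomials. Step functions are also dense, and all functionals involved are continuous. For $\lambda\ge1$, Szegő's theorem therefore gives
$$\inf\Big\{\|\psi\|^2-\frac{\mathcal A(\psi)}\lambda:\ \psi\text{ a step function},\ \int_0^1\psi=1\Big\}=\exp\int\log(1-f/\lambda)\,d\nu=:\Gamma(\lambda).\tag{14}$$

**Parts (a) and (c).** Since $K=k\Delta$,
$$V=V_0+p(1-p)\sum_w\mu_w\mathcal A(g_w),\qquad V^{\rm iid}=V_0+p(1-p)\sum_w\mu_w\big\{\|g_w\|^2-(1-\tau)\bar g_w^2\big\}.$$

If $\Gamma(\lambda)\ge1-\tau$, then (14) gives $\mathcal A(g_w)\le\lambda\{\|g_w\|^2-(1-\tau)\bar g_w^2\}$ for each $w$. Since $V_0\ge0$, we get $V\le\lambda V^{\rm iid}$.

If $\Gamma(\lambda)<1-\tau$, some step function $\psi$ violates this inequality. Up to a null set, $\psi$ is a linear combination of indicators of intervals $(0,q_s]$. For any nonzero $x\in\mathcal C$, Lemma 6(ii) then gives a scenario with $g=c\psi x$ and $V_0=0$. In that scenario $V>\lambda V^{\rm iid}$.

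Scenarios with all $q_s=1$ have $V=V^{\rm iid}$, so $\Lambda\ge1$. This proves (a).

For (c), note that $\sigma^2-V=p(1-p)\sum_w\mu_w\{\|g_w\|^2-\mathcal A(g_w)\}$. Apply (14) with $\lambda=1$, using Lemma 6(i) for necessity.

**Part (d).** For Wei's urn, $k(u,v)/\sqrt{uv}=\frac13e^{-\frac32|\log(u/v)|}$. So (6) holds with $f=(\frac14+\xi^2)/(\frac94+\xi^2)$. Since $f\le1$, the rule is balancing, and $\tau=1/3$.

The Poisson integral formula gives $\int\log(a^2+\xi^2)\,d\nu=2\log(a+\frac12)$ for $a>0$. Also,
$$1-f=\frac2{9/4+\xi^2},\qquad1-\tfrac56f=\frac16\cdot\frac{49/4+\xi^2}{9/4+\xi^2}.$$
Hence $\Gamma(1)=1/2$ and $\Gamma(6/5)=2/3=1-\tau$. Since $\Gamma$ is strictly increasing, $\Lambda=6/5$.

**Part (b): Upper Bound.** If $\tau\in\{0,1\}$, then $f$ is constant almost everywhere, and (7) gives $\Lambda=1$. Otherwise, concavity gives $\log(1-f/\lambda)\ge f\log(1-1/\lambda)$ for $\lambda>1$. Thus $\Gamma(\lambda)\ge(1-1/\lambda)^\tau$. The right side equals $1-\tau$ at
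$$\lambda_\tau=\{1-(1-\tau)^{1/\tau}\}^{-1}.$$
Since $(1-\tau)^{1/\tau}<e^{-1}$, we have $\Lambda\le\lambda_\tau<e/(e-1)$.

**Part (b): Rules with a Prescribed Spectrum.** Regard $f$ as a function of $z$. We show that every even trigonometric polynomial with $0\le f\le1$ and $f=1$ at $z=1$ arises from a rule.

By the Fejér–Riesz theorem, $f=|\Phi|^2$, and we can choose the sign so that $\Phi(1)=1$. Write
$$\Phi(z)=1+\sum_{l=0}^{r}\alpha_l(1-z)^{l+1},\qquad\kappa(x)=\sum_{l=0}^{r}\alpha_l\frac{(-\log x)^l}{l!},$$
so that $\Phi(z)=1+\hat\kappa(\xi)$. Draw $a_m$ with conditional success probability $P_m$, the projection onto $[0,1]$ of
$$p+\frac1m\sum_{j<m}\kappa(j/m)\,\eta_j,\qquad\text{where }\eta_j=a_j-P_j .$$

Since $\sum_{j<m}\kappa(j/m)^2=O(m)$, Azuma's inequality and the Borel–Cantelli lemma show that this expression tends to $p$ almost surely. The projection is therefore active only finitely often. Almost surely,
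$$\sum_{j\le m}(a_j-p)=\sum_{j\le m}\eta_j\Big\{1+\sum_{j<i\le m}\frac{\kappa(j/i)}i\Big\}+O(1).$$

Let $m\le n$, $m/n\to u$ and $j=\lceil nv\rceil$. The coefficient of $\eta_j$ is deterministic and $O(\{1+\log(n/j)\}^{r+1})$. For $v\ne u$, it converges to $(\mathcal T\,\mathbb I_{(0,u]})(v)$, where
$$\mathcal T\psi(v)=\psi(v)+\int_v^1\kappa(v/y)\,\psi(y)\,\frac{dy}y .$$
After division by $\sqrt n$, the martingale increments tend to zero uniformly. Their conditional covariances converge almost surely, by dominated convergence and $P_j\to p$.

The martingale central limit theorem now gives (Id4), with $\mathcal A(\psi)=\|\mathcal T\psi\|^2$. By Fubini's theorem, $\widehat{\mathcal T\psi}=(1+\hat\kappa)\hat\psi$. So this rule has multiplier $f$, and it is balancing because $f\le1$.

**Part (b): Sharpness.** Fix $\tau\in(0,1)$ and take
$$f_N(e^{ix})=\Pr\big\{\mathrm{Binomial}(N,\cos^2(x/2))\ge N\cos^2(\pi\tau/2)\big\}.$$
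These are trigonometric polynomials of the required kind. They converge almost everywhere to the indicator of $|x|<\pi\tau$.

For $1<\lambda<\lambda_\tau$, bounded convergence gives $\int f_N\to\tau$ and
$$\exp\int\log(1-f_N/\lambda)\to(1-1/\lambda)^\tau<1-\tau .$$
By (a), the rule with multiplier $f_N$ has $\Lambda\ge\lambda$ for large $N$. Finally, $\lambda_\tau\to e/(e-1)$ as $\tau\downarrow0$. ∎

### A.5 Proof of Theorem 4 and Corollary 4.1

**Limit Law.** Identities (9) and (10) hold within each stratum, and each stratum-specific $\hat\gamma_s$ equals $\gamma_{s,n}+O_P(n^{-1/2})$. Applying Appendix A.2 stratum by stratum gives $\hat\theta^\circ-\theta=\mathbb P_n\phi^\circ+o_P(n^{-1/2})$, together with consistency of the variance estimator. Since $\mathbb E[N_s^\circ-N_{s-1}^\circ\mid W]=0$, the function $g$ associated with $\phi^\circ$ is zero. Lemma 5 gives the stated limit.

**Orthogonality.** Put $\beta_s(w)=c_s-c_s(w)$. Summation by parts gives
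$$\phi_{t,a}-\phi^\circ_{t,a}=-\sum_{s=0}^{t-1}(\omega_{s+1}-\omega_s)\,J_s\,\beta_s(W),\tag{15}$$
$$\phi^\circ_{t,a}=J_t-S(t,a)+\sum_{s=0}^{t-1}(\omega_{s+1}-\omega_s)(N_t^\circ-N_s^\circ).$$

Under the reference law, the weights have mean one and are independent of $(X,Y(0),Y(1))$. Within an arm, $\mathbb E^*[\omega_r\omega_s]=1/\gamma_{r\wedge s}$. Across arms, this expectation is $\mathbb I[r\wedge s=0]$. Two weight increments are therefore uncorrelated unless they have the same index $s$, and either belong to the same arm or have $s=0$.

Consider $\mathbb E^*[(\phi_{t,a}-\phi^\circ_{t,a})\,\phi^\circ_{t',a'}]$. Each surviving term is a multiple of $\mathbb E[\beta_s(W)J_s(N^\circ_{t'}-N^\circ_s)]$, where $N^\circ$ refers to the target $(t',a')$. The factor $J_s$ can be dropped: either $s=0$ and $J_0=1$, or $a=a'$ and both $N^\circ$ terms vanish when $J_s=0$. The expectation is then zero by conditioning on $W$. Hence $\mathbb E^*[(\phi-\phi^\circ)\phi^\circ]=0$.

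Apply Lemma 5 to $\alpha\phi^\circ+\alpha'(\phi-\phi^\circ)$. Its step function is $\alpha'g$, so its limiting variance has no $\alpha\alpha'$ term. The Cramér–Wold device gives joint normality and independence, and thus $V^\circ\le V$.

**Corollary 4.1.** Suppress the arm in $S_w(s,a)$. By (15) and the weight covariances,
$$p(1-p)(\sigma^2-V^\circ)=\mathbb E[\beta_0(W)^2]+\sum_{s=0}^{t-1}\big(q_{s+1}^{-1}-q_s^{-1}\big)\,\mathbb E[S_W(s)\beta_s(W)^2],$$
where $q_0=1$. Also, $\sum_{r>s}d_r(w)=-S_w(s)\beta_s(w)/\{p(1-p)\}$. The case $s=0$ and (4) give
$$p(1-p)(V^{\rm iid}-V^\circ)=\sum_{s=0}^{t-1}\big(q_{s+1}^{-1}-q_s^{-1}\big)\,\mathbb E[S_W(s)\beta_s(W)^2].$$

Next, $\int g^\top\Delta g=\sum_{r,s}d_r^\top\Delta d_s/q_{r\wedge s}$. Writing $1/q_{r\wedge s}$ as a telescoping sum in (5) gives
$$p(1-p)(V^{\rm iid}-V)=\sum_{s=0}^{t-1}\big(q_{s+1}^{-1}-q_s^{-1}\big)\,\mathbb E[S_W(s)^2\beta_s(W)^2].$$
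Subtract the last two displays, and use $0\le1-S_w(s)\le1-S_w(t-1)$ for $s<t$. ∎
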